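# On the Non-Locality of Equivalence for Linear Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov equivalent causal graphs are linked by changes of one edge at a time, and the features they share can be computed in polynomial time. We show that both facts fail for linear Gaussian models with latent confounding, when models are compared by the covariance matrices they generate, up to closure. We construct two equivalent bow-free models on $n$ observables such that every sequence of equivalent models joining them has a step that alters $\Omega(n)$ disjoint edges. The intermediate models may contain arbitrary latent variables and feedback. If they contain no latents, some step alters $\Omega(n^2)$ edges. We then show that the causal alternatives within one equivalence class can encode the solutions of any satisfiable formula in conjunctive normal form. It is therefore coNP-hard to decide whether a causal relation holds in all models equivalent to a given one.

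## 1 Introduction

A causal model that fits the data is rarely the only one that does. Before drawing a conclusion from it, one needs to know which other models fit equally well, and whether the conclusion holds in them too.

When models are compared by their conditional independences, this problem is solved. Markov equivalent directed acyclic graphs are linked by reversals of single edges [2]. With latent variables one passes to maximal ancestral graphs, which are again linked by changes of single edges [14, 19]. In both cases the orientations common to a class can be found in polynomial time [8, 18].

Linear models imply further constraints, so data can separate models that are Markov equivalent. Rules for generating equivalent linear models were given by Stelzl [12], Lee and Hershberger [7], and Pearl [10]. Desjardins [4] found a flaw in a version of Pearl's rules and argued from an example that operations on single edges are too weak. Working with conditional independence, he proposed stronger operators, which remove edges and collapse, embed or connect latents. His stated aim was to describe how far causal structure can vary within a class, and he noted that equivalence of distributions is a finer relation.

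For this finer relation there are partial results. Nowzohour et al. [9] give a necessary condition and a sufficient condition for bow-free models, and explore classes by changing edges one at a time. Van Ommen and Mooij [17] classify the models on four variables by their algebraic constraints, and van Ommen [15] gives a randomized equivalence test for bow-free models. Dai et al. [3] characterize equivalence for linear *non-Gaussian* models with arbitrary latents, and show how to traverse a class. Equivalence of *cyclic* graphs is known to have non-local features [11]. To our knowledge it has remained open whether some set of local rules, perhaps passing through models with extra latents, links all equivalent acyclic Gaussian models.

In this paper we prove that no such set exists. We also show that the variability of causal structure within a class is universal, in the sense that it can reproduce any nonempty Boolean relation.

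## 2 Formal preliminaries

A **diagram** $H$ has a finite set of vertices, divided into **observables** $O$ and **latents** $L$, together with directed edges $u\to v$ and bidirected edges $u\leftrightarrow v$ between distinct vertices. Directed cycles are allowed. A **path diagram** has no latents and no directed cycles. It is **bow-free** if no two vertices are joined by more than one edge. A **causal DAG** has no directed cycles and no bidirected edges, but may have latents. Every vertex counts as its own ancestor.

A diagram specifies the equations
$$X_v=\sum_{u\to v}\lambda_{vu}X_u+e_v .$$
The errors are Gaussian with positive definite covariance $\Omega=(\omega_{uv})$, where $\omega_{uv}=0$ unless $u=v$ or $u\leftrightarrow v$. The matrix $I-\Lambda$ is required to be invertible. The covariance of $X$ is $(I-\Lambda)^{-1}\Omega(I-\Lambda)^{-\top}$. We write $\Sigma=(\sigma_{uv})$ for its block on the observables, and $\mathbf M(H)$ for the set of all such blocks.

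Two diagrams on the same observables are **equivalent** if their sets $\mathbf M$ have the same closure, as in [9]. They then have the same supremum of the likelihood on every sample. They are **algebraically equivalent** if the same polynomials in $\Sigma$ vanish on both sets [17]. This notion is weaker. The diagrams we construct are equivalent in the stronger sense, and our impossibility results assume only the weaker one. Algebraic equivalence is preserved when the same observables are declared latent in both diagrams.

A **trek** from $u$ to $v$ consists of a left directed walk ending in $u$ and a right directed walk ending in $v$, whose first vertices coincide or are joined by a bidirected edge. The walks may have length zero. Expanding $(I-\Lambda)^{-1}$ writes $\sigma_{uv}$ as a power series with nonnegative coefficients, with one term for each trek. Hence $\sigma_{uv}$ is identically zero exactly when there is no trek from $u$ to $v$.

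A pair $(S_1,S_2)$ of vertex sets **t-separates** $P$ from $Q$ if every trek from $P$ to $Q$ meets $S_1$ on its left walk or $S_2$ on its right walk. We use the **trek separation theorem** ([13], and [5] for cyclic diagrams): the generic rank of $\Sigma_{P,Q}$ is the least value of $|S_1|+|S_2|$ over such pairs.

## 3 Variability of linear models

### 3.1 Switches

Fix $k\ge2$. Take disjoint sets $A,B,D$ of $k$ vertices each. For every $u\in A\cup B\cup D$ take a further vertex $w_u$, and let $W$ be the set of these. Put $K=W\cup A\cup B\cup D$ and $O=K\cup\{y,z\}$, so that $|O|=6k+2$.

The **switch** of size $k$ is a pair of path diagrams $G^A,G^B$ on $O$. Both contain:

- $w_u\to u$ for all $u\in A\cup B\cup D$;
- $w_u\to d$ for all $u\in A\cup B$ and $d\in D$;
- $u\to y$ for all $u\in K\setminus A$, and $u\to z$ for all $u\in K\setminus B$;
- all bidirected edges inside each of $A\cup B$, $A\cup\{y\}$, $B\cup\{z\}$ and $D$.

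In addition, for all $a\in A$, $b\in B$ and $d\in D$,
$$G^A\text{ has } a\to d\leftrightarrow b,\qquad\qquad G^B\text{ has } a\leftrightarrow d\leftarrow b .$$

Both diagrams are bow-free. In the first, $A$ causes $D$ and $B$ is only confounded with it. In the second the roles are exchanged. The following theorem (proved in the appendix) shows that data cannot choose between these explanations, and that the class contains no mixture of them.

**Theorem 1**

*(a) $G^A$ and $G^B$ are equivalent. The bidirected edges of either can be replaced by parentless latents, giving a causal DAG with exactly the same set $\mathbf M$.*

*(b) Every diagram algebraically equivalent to them has one of two types.*

- *Type $A$: every vertex of $A$ is an ancestor of every vertex of $D$, there are $k$ vertex-disjoint directed paths from $A$ to $D$, and there is no directed path from $B$ to $D$.*
- *Type $B$: the same holds with $A$ and $B$ exchanged.*

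*In both types, all interior vertices of a directed path from $A\cup B$ to $D$ are latent.*

Part (b) covers an infinite class of diagrams. It makes no assumption on the number or arrangement of latents, on cycles, or on identifiability.

### 3.2 Prescribing the variability

Suppose that a path diagram contains $m$ disjoint copies of $G^A$ or $G^B$ as induced subgraphs, and that no vertex of a copy has a parent outside that copy. Let $H$ be algebraically equivalent to it. If all observables outside the $i$th copy are declared latent, Theorem 1 assigns a type to $H$. Reading type $A$ as true and type $B$ as false, we obtain the **type vector** of $H$, a truth assignment to $m$ variables.

The set of type vectors in a class can be prescribed at will.

**Theorem 2** *Let $\varphi$ be a satisfiable formula in conjunctive normal form, with $m$ variables and no variable repeated within a clause. Let $k\ge2$. For each satisfying assignment $\tau$ there is a path diagram $G_\tau$, containing $m$ switches of size $k$ and computable in time polynomial in $k$ and the size of $\varphi$, such that:*

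*(a) all the $G_\tau$ are equivalent, and $G_\tau$ has type vector $\tau$;*

*(b) the type vector of every diagram algebraically equivalent to them satisfies $\varphi$.*

Thus every nonempty subset of $\{\text{true},\text{false}\}^m$ is the set of type vectors of some equivalence class. The construction, given in the appendix, uses one vanishing determinant for each clause.

**Corollary 3** *Given a path diagram $G$ and an edge $a\to d$, it is coNP-hard to decide whether $a$ is an ancestor of $d$ in every diagram equivalent to $G$. This holds for either notion of equivalence, and whether the competitors are path diagrams or arbitrary diagrams.*

**Proof:** Given a formula $\psi$ in conjunctive normal form, add one new variable as a positive literal to every clause, obtaining $\varphi$. The all-true assignment $\tau$ satisfies $\varphi$. Take $G=G_\tau$ with $k=2$, and take an edge from $A$ to $D$ in the switch of the new variable. If $\psi$ is unsatisfiable, that switch has type $A$ in every algebraically equivalent diagram. Otherwise it has type $B$ in some equivalent path diagram. □

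Unless P = NP, there is therefore no efficient counterpart, for linear models, of the complete orientation rules of [8, 18].

## 4 Transforming equivalent models

Consider a step that turns one diagram into another on the same observables, possibly creating or discarding latents. Its **width** is the least size of a vertex set that meets every edge deleted or added.

Adding, deleting, reversing or replacing an edge has width 1. So does an arbitrary change of all the edges at one vertex. Collapsing two latents, embedding a latent, and connecting two latents as in [4] have width at most 2. We place no restriction on the test that decides whether a step is allowed, and that test may inspect the whole diagram.

**Theorem 4** *Let $H_0,\dots,H_t$ be a sequence of algebraically equivalent diagrams leading from $G^A$ to $G^B$, or from one of the corresponding causal DAGs to the other.*

*(a) Some step deletes $k$ pairwise disjoint edges, and so has width at least $k$.*

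*(b) If no $H_i$ has latents, some step deletes at least $k^2$ edges and adds at least $k^2$ edges.*

*Moreover, for all $n$ and $s\ge1$ there are $2^{\lfloor n/(6s+8)\rfloor}$ equivalent bow-free path diagrams on $n$ observables, no two of which are linked by steps of width at most $s$ through algebraically equivalent diagrams.*

**Proof:** By Theorem 1, some step leads from type $A$ to type $B$. Before it there are $k$ vertex-disjoint directed paths from $A$ to $D$, and after it there are none. Each of these paths loses an edge, which proves (a).

Without latents, type $A$ has all $k^2$ edges $a\to d$ and no edge $b\to d$. Type $B$ has the reverse. This proves (b).

For the last claim, take $\lfloor n/(6s+8)\rfloor$ disjoint switches of size $k=s+1$, each in either position, and add isolated vertices to reach $n$. These diagrams are equivalent. By the argument for (a), a step of width at most $s$ cannot change the type vector. □

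A step between diagrams without latents has width at most $n$ and changes $O(n^2)$ edges. For such sequences, both lower bounds therefore have the largest possible order.

The theorem also bears on causal conclusions. Start from $G^A$ and apply any sound rules of width less than $k$. Every model reached says that $A$ causes $D$ and that $B$ does not. An equivalent model says the opposite.

### 4.1 Example

The mechanism can be seen on five variables, by taking $k=1$ and omitting $W$. The common edges are
$$y\leftrightarrow a\leftrightarrow b\leftrightarrow z,\qquad b\to y\leftarrow d,\qquad a\to z\leftarrow d .$$
Adding either $a\to d\leftrightarrow b$ or $a\leftrightarrow d\leftarrow b$ gives the constraint
$$\det\begin{pmatrix}
\sigma_{aa}&0&\sigma_{ad}&\sigma_{az}\\
\sigma_{ba}&\sigma_{bb}&\sigma_{bd}&\sigma_{bz}\\
\sigma_{da}&\sigma_{db}&\sigma_{dd}&\sigma_{dz}\\
\sigma_{ya}&\sigma_{yb}&\sigma_{yd}&\sigma_{yz}
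\end{pmatrix}=0 .$$
With $\sigma_{ab}$ in place of the zero, this would say that $y$ and $z$ are independent given $a,b,d$. The first diagram explains the constraint by a dependence among the rows. The second explains it by a dependence among the columns.

Determinants with zero blocks are a known form of constraint [16], and small diagrams have been enumerated by computer, so we claim no priority for this five-variable instance. The work in Theorem 1 is to show that, in the full switch, every explanation must treat all the vertices of $D$ in the same way.

## 5 Conclusion

No set of transformation rules of bounded width generates the equivalence classes of linear Gaussian causal models. This holds for bow-free path diagrams and for causal DAGs with latents, even when the rules may pass through arbitrary linear models. The causal alternatives within a class can follow any nonempty Boolean relation, and deciding what they have in common is coNP-hard.

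Two limits should be noted. Our equivalence ignores differences that vanish on taking closures, and we do not settle whether diagrams with exactly equal sets $\mathbf M$ are linked by local steps. Also, the diagrams of Theorem 2 contain bows, so the complexity question remains open for bow-free inputs.

## 6 Appendix: Proofs

We begin with the switch. Its nonadjacent pairs are $\{y,z\}$ and certain pairs that meet $W$. Let $N$ be the matrix $\Sigma_{K\cup\{y\},\,K\cup\{z\}}$ with the block in rows $A$ and columns $B$ replaced by zeros. Consider the equations
$$\sigma_{wv}=0\quad\text{for all distinct nonadjacent } w\in W,\ v\in O, \tag{1}$$
$$\det N=0. \tag{2}$$

Let $\mathcal V$ be the set of positive definite solutions with $\det N_{KK}\neq0$. On $\mathcal V$, equation (2) reads
$$\sigma_{yz}=\Sigma_{yK}N_{KK}^{-1}\Sigma_{Kz}.$$
Call the diagonal entries and the entries of adjacent pairs **free**. They are coordinates on $\mathcal V$, they range over an open set, and the other entries are rational functions of them. The identity matrix lies in $\mathcal V$.

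Exchanging $A$ with $B$ (along with their vertices in $W$) and $y$ with $z$ transposes $N$ and exchanges $G^A$ with $G^B$. We refer to this as symmetry.

**Lemma 5** *The sets $\mathbf M(G^A)$, $\mathbf M(G^B)$ and $\mathcal V$ have the same closure.*

**Proof:** By symmetry it suffices to treat $G^A$. The pairs in (1) are joined by no trek, so (1) holds.

Choose numbers $\gamma_a$ so that $c=e_y+\sum_{a\in A}\gamma_ae_a$ is uncorrelated with $e_A$. As a combination of observables, $c$ involves only $K\cup\{y\}$. Its coefficient on $X_y$ is 1, and its coefficient on $X_a$ is $\gamma_a$.

The variable $c$ is uncorrelated with the errors of $W\cup A\cup D\cup\{z\}$. This set contains all its ancestors, so $c$ is uncorrelated with its variables as well. Furthermore, $c-\sum_a\gamma_aX_a$ is a combination of $e_y$ and the $e_{w_a}$, and is therefore uncorrelated with $X_B$. These facts say that the coefficient vector of $c$ lies in the left kernel of $N$. So (2) holds. Parameters with $\det N_{KK}\ne0$ are dense, and hence $\mathbf M(G^A)$ lies in the closure of $\mathcal V$.

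Conversely, each adjacent pair carries exactly one edge. The map from parameters to free entries thus has the identity as its Jacobian at $\Lambda=0$, $\Omega=I$. So $\mathbf M(G^A)$ contains a neighborhood of $I$ in $\mathcal V$.

Given $\Sigma\in\mathcal V$, determine the rows of $\Lambda$ in causal order, by requiring each error to be uncorrelated with the errors of its parents (compare [1]). Each row solves a square linear system whose matrix is the identity at $\Sigma=I$. Put $\Omega=(I-\Lambda)\Sigma(I-\Lambda)^\top$. Then $\Lambda$ and $\Omega$ are rational functions of the free entries, and near $I$ they return the true parameters. The entries of $\Omega$ that $G^A$ requires to vanish do so on an open set, hence identically. Therefore $\Sigma\in\mathbf M(G^A)$ whenever the linear systems are nonsingular, which is the case on a dense subset of $\mathcal V$. □

Now let $H$ be any diagram algebraically equivalent to $G^A$. Until the end of the proof of Theorem 1, quantities attached to $H$ are rational functions of its parameters, and "zero" means identically zero. By Lemma 5, a rational function of $\Sigma$ defined at $I$ is zero for $H$ exactly when it is zero as a function of the free entries.

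**Lemma 6** *In $H$, the observable ancestors of a vertex, other than the vertex itself, are restricted as follows.*

- *A vertex of $W$ has none.*
- *A vertex $v\in A\cup B$ has at most $w_v$.*
- *Those of a vertex of $D$ lie in $W\cup A\cup B$.*
- *Those of $y$ and of $z$ lie in $K$.*

**Proof:** Let $n(v)=\{t\in O:\sigma_{tv}\ne0\}$. Apart from the pair $\{y,z\}$, we have $t\in n(v)$ exactly when $t=v$ or the two are adjacent in $G^A$. If $u$ is an ancestor of $v$ in $H$, every trek to $u$ extends to $v$, so $n(u)\subseteq n(v)$.

For $w\in W$, the set $n(w)$ contains no other vertex of $W$ and at most one vertex of $A\cup B$. For $u\notin W$, the set $n(u)$ contains all of $A\cup B$. This gives the first claim.

For $v\in A\cup B$ we have $n(v)\cap W=\{w_v\}$, which gives the second.

For $v\in D$, the set $n(v)$ omits $w_d$ for every other $d\in D$. This excludes those $d$, and also $y$ and $z$ because $k\ge2$.

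Finally, a directed path between $y$ and $z$ would now have only latent interior vertices. Keep the coefficients on that path, set all others to zero, and take $\Omega=I$. Then $\sigma_{yz}$ is the only nonzero off-diagonal entry of $\Sigma$, contradicting (2). □

**Proof of Theorem 1:** The equivalence in (a) is Lemma 5. The passage to a causal DAG is the usual decomposition for chordal graphs (see [6]). The bidirected part of $G^A$ is the union of the four cliques $A\cup\{y\}$, $B\cup\{z\}$, $B\cup D$ and $A\cup B$. Choose $\delta>0$ with $\Omega-\delta I$ positive definite. Apply Cholesky elimination to its block outside $W$, in the order $y,z,D,A\cup B$. This writes the block as a sum of rank-one positive semidefinite matrices, with at most $2k$ of them assigned to each clique and supported on it. So we may replace each clique by $2k$ parentless latents pointing to all its members. The resulting DAG generates exactly the same error covariances. The case of $G^B$ is symmetric.

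The last sentence of (b) follows from Lemma 6. We prove the rest in four steps.

*Step 1: eliminating the latents.* Solving the equations of the latents gives $X_O=\Gamma X_O+\varepsilon$, where
$$\Gamma=\Lambda_{OO}+\Lambda_{OL}(I-\Lambda_{LL})^{-1}\Lambda_{LO},\qquad
\varepsilon=e_O+\Lambda_{OL}(I-\Lambda_{LL})^{-1}e_L .$$
Let $\Psi=\operatorname{Cov}(\varepsilon)$ and $T=(I-\Gamma)^{-1}$. Then $X_O=T\varepsilon$ and $\Sigma=T\Psi T^\top$, and $T_{vu}$ is the sum over directed walks from $u$ to $v$. The entries of $\Gamma$, $\Psi$ and $T$ are power series with nonnegative coefficients.

Let $u$ be an observable. Among the entries of $\Gamma$ and $\Psi$, the parameter $\omega_{uu}$ occurs only in $\Psi_{uu}$, with coefficient 1. The coefficients of the edges leaving $u$ occur only in column $u$ of $\Gamma$, which is linear and homogeneous in them.

By (2), $N$ has a left kernel vector $p$ with $p_y=1$ and a right kernel vector $q$ with $q_z=1$. They are given by
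$$p_K^\top=-\Sigma_{yK}N_{KK}^{-1},\qquad q_K=-N_{KK}^{-1}\Sigma_{Kz}.$$
Set $p_z=q_y=0$, and write
$$c=p^\top X_O=\sum_u c_u\varepsilon_u,\qquad r=q^\top X_O=\sum_u r_u\varepsilon_u ,$$
so that $c_u=(p^\top T)_u$ and $r_u=(q^\top T)_u$. The kernel equations give
$$\operatorname{Cov}(c,X_v)=0\ \ (v\in K\setminus B),\qquad \operatorname{Cov}(r,X_v)=0\ \ (v\in K\setminus A). \tag{3}$$
For $a\in A$ they give $\operatorname{Cov}(r,X_a)=\Sigma_{aB}\,q_B$. Near $I$ the leading terms of $p_a$ and of $\Sigma_{aB}q_B$ are $-\sigma_{ya}$ and $-\sum_b\sigma_{ab}\sigma_{bz}$. So both are nonzero.

*Step 2: the supports of $c$ and $r$.* Let $\partial$ be any directional derivative in the parameters. Differentiating $Nq=0$ and multiplying by $p^\top$ gives $p^\top(\partial N)q=0$, that is,
$$p^\top(\partial\Sigma)\,q=p_A^\top(\partial\Sigma_{AB})\,q_B. \tag{4}$$

First differentiate in $\omega_{uu}$ for an observable $u$. Then $\partial\Sigma=T_{\cdot u}T_{\cdot u}^\top$. By Lemma 6, $u$ is not an ancestor of both a vertex of $A$ and a vertex of $B$. The right side of (4) is therefore zero, and
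$$c_ur_u=0 .$$

Next multiply the coefficients of all edges leaving $a\in A$ by a common factor, and differentiate in that factor at 1. Since $T\Gamma=T-I$, we get
$$\partial\Sigma=h\,\Sigma_{a\cdot}+\Sigma_{\cdot a}h^\top,$$
where $h$ is column $a$ of $T-I$. By Lemma 6, $h$ vanishes on $(A\cup B)\setminus\{a\}$. Using (3), equation (4) becomes
$$(c_a-p_a)\operatorname{Cov}(r,X_a)=p_a(T_{aa}-1)\operatorname{Cov}(r,X_a).$$
Hence $c_a=p_aT_{aa}\ne0$. By symmetry, $r_b\ne0$ for $b\in B$.

Define
$$C=\{u\in K:c_u\ne0\},\qquad R=\{u\in K:r_u\neq0\}.$$
We have shown that $C$ and $R$ are disjoint, $A\subseteq C$ and $B\subseteq R$. By Lemma 6,
$$r=T_{zz}\varepsilon_z+\sum_{u\in R}r_u\varepsilon_u.$$

*Step 3: separating the supports.* Put $J=O\setminus R$ and $\xi=(I-\Gamma_{JJ})^{-1}\varepsilon_J$. Fix $v\in K\setminus(A\cup R)$. The difference $X_v-\xi_v$ is a combination of the variables $X_R$. Since $R$ is disjoint from $A$, (3) gives $\operatorname{Cov}(r,\xi_v)=0$.

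Let $g_u=\operatorname{Cov}(\varepsilon_u,\xi_v)$. For $j\in R$, write $\partial_j$ for the derivative in $\omega_{jj}$. Neither $T_{zz}$ nor any $g_u$ depends on $\omega_{jj}$, because $j\notin J$. Differentiating $\operatorname{Cov}(r,\xi_v)=0$ thus gives
$$\sum_{u\in R}(\partial_jr_u)\,g_u=0\qquad(j\in R).$$
Differentiating $\operatorname{Cov}(r,X_i)=0$ for $i\in R$ gives
$$\sum_{u\in R}(\partial_jr_u)\operatorname{Cov}(\varepsilon_u,X_i)=-r_jT_{ij}\qquad(i,j\in R).$$
The matrix on the right is invertible, since every $r_j$ is nonzero and $T_{RR}=I$ at $\Lambda=0$. So the square matrix $(\partial_jr_u)$ is invertible, and $g_u=0$ for all $u\in R$.

Now
$$g_u=\sum_{t\in J}\Psi_{ut}\,(I+\Gamma_{JJ}+\Gamma_{JJ}^2+\cdots)_{vt},$$
and no cancellation is possible in this sum. Hence
$$\Psi_{uv}=0\ \text{ and }\ \Psi_{ut}\Gamma_{vt}=0\qquad\text{for } u\in R,\ v\in K\setminus(A\cup R),\ t\in O\setminus R. \tag{5}$$
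By symmetry, (5) also holds with $C,B$ in place of $R,A$.

We draw two consequences. Divide $K$ into the three parts $C$, $R$ and $K_0=K\setminus(C\cup R)$.

(i) *If $u,v$ lie in different parts, then $\Psi_{uv}=0$, unless one is in $A$ and the other in $B$.* This follows from the first half of (5) and its symmetric form.

(ii) *For $d\in D$, we have $\Gamma_{dA}=0$ if $d\notin R$, and $\Gamma_{dB}=0$ if $d\notin C$.* To see this, let $a\in A$ and $b\in B$. By Lemma 6, the nonzero entry $\sigma_{ab}$ is the sum of the terms $T_{at}\Psi_{tt'}T_{bt'}$ with $t\in\{a,w_a\}$ and $t'\in\{b,w_b\}$. Whenever $\sigma_{tt'}=0$ we also have $\Psi_{tt'}=0$, again because nothing cancels. So (1) forces $\Psi_{ab}\ne0$. Now apply the second half of (5) with $u=b$, $t=a$, $v=d$, and apply its symmetric form.

*Step 4: all of $D$ lies in one part.* By Lemma 6 and (1), the variables $X_w=T_{ww}\varepsilon_w$, for $w\in W$, are mutually uncorrelated. Let a prime denote the residual after regression on them. Then
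$$\operatorname{Cov}(\varepsilon'_u,\varepsilon'_v)=\Psi_{uv}-\sum_{w\in W}\Psi_{uw}\Psi_{wv}/\Psi_{ww}.$$
By (i), this is zero when $u\in D$ and $v\in A\cup B\cup D$ lie in different parts. Lemma 6 also gives $X_v'=T_{vv}\varepsilon'_v$ for $v\in A\cup B$, and
$$(1-\Gamma_{dd})X_d'=\Gamma_{dA}X_A'+\Gamma_{dB}X_B'+\varepsilon_d'\qquad(d\in D). \tag{6}$$

If $d\in K_0$, then (ii) and (6) give $\operatorname{Cov}(X'_d,X'_a)=0$ for $a\in A$. This is not an identity in the free entries: it fails when only $\sigma_{ad}$ is perturbed from $I$. So $D\subseteq C\cup R$.

If $d\in R$, then $\Gamma_{dB}=0$ and $\varepsilon'_d$ is uncorrelated with $X'_A$. By (6), the regression of $X_d$ on $X_{A\cup W}$ has residual $\varepsilon_d'/(1-\Gamma_{dd})$, and its coefficients on $A$ are $\Gamma_{dA}/(1-\Gamma_{dd})$. If $d\in C$, the same holds with $B$ in place of $A$.

Suppose that $d\in D\cap R$ and $d^*\in D\cap C$. Then the residual of $X_d$ on $X_{A\cup W}$ is uncorrelated with the residual of $X_{d^*}$ on $X_{B\cup W}$. This too is not an identity: it fails when only $\sigma_{dd^*}$ is perturbed from $I$. Hence $D\subseteq R$ or $D\subseteq C$.

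Suppose $D\subseteq R$. Then $\Gamma_{DB}=0$. Directed paths from $B$ to $D$ can have only latent interior vertices, so there are none.

The matrix of regression coefficients of $D$ on $A$, given $W$, takes all values near zero as the free entries vary. So every entry of $\Gamma_{DA}$ is nonzero, and so is its determinant. The same holds for $T_{DA}$, because Lemma 6 gives
$$(1-\Gamma_{dd})T_{da}=\Gamma_{da}T_{aa}.$$
In particular, every vertex of $A$ is an ancestor of every vertex of $D$.

If fewer than $k$ vertices met all directed paths from $A$ to $D$, splitting each walk at its first visit to them would give $\operatorname{rank}T_{DA}<k$. By Menger's theorem there are therefore $k$ vertex-disjoint directed paths from $A$ to $D$. So $H$ has type $A$. If $D\subseteq C$, it has type $B$ by symmetry. □

We turn to Theorem 2. Take one switch for each variable $i$, with vertex sets $A_i,B_i,D_i,W_i$, and fix $d_i\in D_i$. Call the union of these switches the **core**.

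For a clause $j$ with $\ell_j$ literals, take two sets $Y_j,Z_j$ of $\ell_j$ new observables each. Let $K_j$ be the union, over the variables $i$ of the clause, of
$$W_i\cup A_i\cup\{d_i\}\ \text{ if the literal is positive},\qquad W_i\cup B_i\cup\{d_i\}\ \text{ if it is negative}.$$

Given a satisfying assignment $\tau$, build $G_\tau$ as follows.

1. Use $G^A$ for each true variable and $G^B$ for each false one, with no edges between different switches.
2. In each clause $j$ select a true literal. Let $F_j$ consist of the vertices $d_i$ of the other $\ell_j-1$ literals, and put $P_j=K_j\setminus F_j$.
3. Add all directed edges from $K_j$ to $Y_j\cup Z_j$.
4. Join each new vertex to every other vertex by a bidirected edge, omitting those between $Y_j$ and $Z_j\cup P_j$.

Since the selected literal is true, $P_j$ contains all its ancestors. The variables $X_{P_j}$ and the errors $e_{P_j}$ therefore span the same space.

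**Lemma 7** *A positive definite matrix $\Sigma$ lies in $\mathbf M(G_\tau)$ if and only if its core block is generated by the core of $G_\tau$ and*
$$\det\Sigma_{K_j\cup Y_j,\;K_j\cup Z_j}=0\quad\text{for every clause } j. \tag{7}$$

**Proof:** We drop the index $j$. Let $\Sigma\in\mathbf M(G_\tau)$. The core contains all its ancestors, so the first condition holds. The $\ell$ errors $e_Y$ are uncorrelated with $X_P$ and $e_Z$. Since $|F|=\ell-1$, some nontrivial combination of them is also uncorrelated with $X_F$. It is then uncorrelated with all of $X_{K\cup Z}$. It is a nontrivial combination of $X_{K\cup Y}$, so (7) holds.

Conversely, suppose both conditions hold, and choose core parameters that generate the core block. Let $\eta_Y,\eta_Z$ be the residuals of $X_Y,X_Z$ on $X_K$. By (7), $\operatorname{Cov}(\eta_Y,\eta_Z)$ has rank at most $\ell-1$. Let $\zeta$ be the residual of $X_F$ on $X_P$. Its covariance is nonsingular of size $\ell-1$, so there are matrices $\Theta_1,\Theta_2$ with
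$$\Theta_1\operatorname{Cov}(\zeta)\,\Theta_2^\top=-\operatorname{Cov}(\eta_Y,\eta_Z).$$
Choose the coefficients on the edges from $K$ so that $e_Y=\eta_Y+\Theta_1\zeta$ and $e_Z=\eta_Z+\Theta_2\zeta$. Then $e_Y$ is uncorrelated with $e_Z$ and with $X_P$, hence with $e_P$.

After this is done for every clause, the positive definite matrix $\Omega=(I-\Lambda)\Sigma(I-\Lambda)^\top$ has all the zeros that $G_\tau$ requires. □

**Proof of Theorem 2:** (a) Let $\tau,\tau'$ satisfy $\varphi$, and let $\Sigma\in\mathbf M(G_\tau)$. By Theorem 1, its core block is a limit of matrices generated by the core of $G_{\tau'}$. Substitute these matrices for the core block. Adjust each block $\Sigma_{Y_jZ_j}$ so that
$$\Sigma_{Y_jZ_j}-\Sigma_{Y_jK_j}\Sigma_{K_jK_j}^{-1}\Sigma_{K_jZ_j}$$
is unchanged, and keep all other entries. The resulting symmetric matrices satisfy (7) and converge to $\Sigma$. They are eventually positive definite, and then lie in $\mathbf M(G_{\tau'})$ by Lemma 7. Exchanging $\tau$ and $\tau'$ proves the equivalence. The type vector of $G_\tau$ is $\tau$ by construction.

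(b) Let $H$ be algebraically equivalent to $G_\tau$, and suppose that its type vector falsifies a clause. We drop the index of that clause.

For each of its $\ell$ variables $i$, Theorem 1 gives a directed path $\pi_i$ in $H$ from some $s_i\in(A_i\cup B_i)\setminus K$ to $d_i$. No interior vertex of $\pi_i$ belongs to switch $i$. Different switches are uncorrelated, so $H$ has no trek between them. It follows that the paths $\pi_i$ are pairwise disjoint, and that $\pi_i$ meets $K$ only in $d_i$.

By (7) and the trek separation theorem, some pair $(S_1,S_2)$ t-separates $K\cup Y$ from $K\cup Z$ in $H$, with
$$|S_1|+|S_2|\le|K|+\ell-1. \tag{8}$$

We claim that each $\pi_i$ meets $S_1$. Suppose it does not. Every trek from $s_i$ to $K\cup Z$ extends along $\pi_i$ to a trek from $d_i$. Hence $(S_1,S_2)$ also t-separates $K\cup Y\cup\{s_i\}$ from $K\cup Z$. The corresponding submatrix then has rank less than $|K|+\ell$ throughout $\mathbf M(H)$, and therefore throughout $\mathbf M(G_\tau)$.

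To contradict this, match $\ell-1$ vertices of $Y$ with $\ell-1$ vertices of $Z$, and match $s_i$ with the remaining vertex of $Z$. Start from the identity matrix and give each matched pair a small nonzero covariance. By Lemma 7 the result lies in $\mathbf M(G_\tau)$. Its submatrix has rank $|K|+\ell$, which proves the claim.

The conditions of Lemma 7 are symmetric in $Y$ and $Z$, so each $\pi_i$ also meets $S_2$. Each of the $\ell$ disjoint paths thus contributes at least 2 to $|S_1|+|S_2|$. Each of the remaining $|K|-\ell$ vertices of $K$ contributes at least 1, because the trek of length zero from that vertex to itself must be blocked. Hence $|S_1|+|S_2|\ge|K|+\ell$, contradicting (8). □

## References

[1] C. Brito and J. Pearl. A new identification condition for recursive models with correlated errors. *Structural Equation Modeling* 9, 2002.

[2] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

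[3] H. Dai, I. Albrecht, P. Spirtes and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780, 2026.

[4] B. Desjardins. On the semi-Markov equivalence of causal models. *UAI*, 1998. arXiv:1301.7370.

[5] J. Draisma, S. Sullivant and K. Talaska. Positivity for Gaussian graphical models. *Advances in Applied Mathematics* 50, 2013.

[6] M. Drton and J. Yu. On a parametrization of positive semidefinite matrices with zeros. *SIAM Journal on Matrix Analysis and Applications* 31, 2010.

[7] S. Lee and S. Hershberger. A simple rule for generating equivalent models in covariance structure modeling. *Multivariate Behavioral Research* 25, 1990.

[8] C. Meek. Causal inference and causal explanation with background knowledge. *UAI*, 1995.

[9] C. Nowzohour, M. Maathuis, R. Evans and P. Bühlmann. Distributional equivalence and structure learning for bow-free acyclic path diagrams. *Electronic Journal of Statistics* 11, 2017.

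[10] J. Pearl. Graphs, causality, and structural equation models. *Sociological Methods and Research* 27, 1998.

[11] T. Richardson. A polynomial-time algorithm for deciding Markov equivalence of directed cyclic graphical models. *UAI*, 1996.

[12] I. Stelzl. Changing a causal hypothesis without changing the fit: some rules for generating equivalent path models. *Multivariate Behavioral Research* 21, 1986.

[13] S. Sullivant, K. Talaska and J. Draisma. Trek separation for Gaussian graphical models. *Annals of Statistics* 38, 2010.

[14] J. Tian. Generating Markov equivalent maximal ancestral graphs by single edge replacement. *UAI*, 2005.

[15] T. van Ommen. Efficiently deciding algebraic equivalence of bow-free acyclic path diagrams. *UAI*, 2024.

[16] T. van Ommen and M. Drton. Graphical representations for algebraic constraints of linear structural equations models. *PGM*, 2022.

[17] T. van Ommen and J. Mooij. Algebraic equivalence of linear structural equation models. *UAI*, 2017.

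[18] J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172, 2008.

[19] J. Zhang and P. Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*, 2005.
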